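# On the protection that unstable controllers give against stealthy sensor attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stealthy sensor attacks are usually designed for an attacker who knows the state of the controller. Umsonst and Sandberg showed that an eavesdropper cannot learn this state if the controller has poles outside the unit circle or is driven by private noise. We ask how much protection this confidentiality gives. The loop is linear and Gaussian. The attacker reads and rewrites all measurements with any causal strategy, but does not see the control signal. For a noise-free controller and one sensor, we find the largest distortion of the Kalman residual at every positive level of Kullback–Leibler stealthiness. It is given by an explicit formula in which the plant and controller enter through one number, the sum $h$ of the log-moduli of the controller's unstable poles. With several sensors and all quantities counted per sensor, the formula is a limit that no noise-free linear controller can beat, and we characterize those that attain it. For small $h$, the attacker can cause any fixed distortion below that of a sign flip at a divergence rate of order $h^3$. Suitably shaped noise with the same confidentiality forces a rate of at least order $h$, under a rank condition on the plant.

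## 1 Introduction

When measurements travel over a network, an attacker may replace them with data that look normal to the operator. Many such attacks work on the residual of the operator's Kalman filter. They flip its sign (Guo et al., 2017) or replace it with simulated noise (Satchidanandan and Kumar, 2017). To do so, the attacker must know what the controller is doing.

Umsonst and Sandberg (2021a) examined this requirement. They proved that an eavesdropper on the sensors of a linear Gaussian loop can asymptotically recover the state of a noise-free controller if and only if the controller has no pole outside the unit circle. They identified two defences, an unstable controller and noise injected into the controller.

Their result tells the operator when the attacker's estimate is imperfect. It does not say what an attacker with an imperfect estimate can still do, and the value of either defence depends on this. For an unstable controller, opposite answers are plausible. The controller diverges if the attacker cuts the loop, which suggests strong protection. On the other hand, it uses no fresh randomness, which suggests none. This paper gives the answer.

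### 1.1 Contributions

We consider linear Gaussian loops in steady state. Stealthiness is measured by a Kullback–Leibler rate $\varepsilon$, and impact by the power that the attack adds to the normalized Kalman residual. Both are counted per sensor. Attacks may be nonlinear, time-varying and randomized.

Our main result, Theorem 1, concerns a noise-free controller with state matrix $A_c$ and $n_y$ sensors. Put

$$h=\frac1{n_y}\sum_i\log\max\{1,|\lambda_i(A_c)|\}.$$

The largest $\varepsilon$-stealthy distortion is at least an explicit function $U(h,\varepsilon)$. Equality holds if and only if the attacker's output prediction error covariance is a multiple of the operator's, which is always true for one sensor. Thus the unstable poles determine the protection of every such single-sensor loop through the same sum that they contribute to Bode's integral. In the case of equality we give an optimal attack, and a single detector that enforces the bound against all attacks (Theorem 2).

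Next, we show that a weakly unstable controller protects only to third order: $U(h,c^2h^3)\to4c/(1+c)$ as $h\to0$. The cubic order does not depend on our choice of impact. Every undetectable linear Gaussian attack designed for a known controller state can be reproduced to any fixed mean-square accuracy at a rate $O(h^3)$ (Theorem 3).

Finally, we compare the two defences. Starting from a stable controller, and under a rank condition on the plant, a fixed distortion bound below 4 can be enforced at a small level $\varepsilon$ with injected noise of power $O(\varepsilon)$. Every noise-free controller must change the control signal by a power of at least order $\varepsilon^{1/3}$. We also compute the protection that a single-input single-output plant has because it is not strongly stabilizable.

### 1.2 Related work

The confidentiality problem of Umsonst and Sandberg (2021a) was studied experimentally by Umsonst and Sandberg (2021b) and for nonlinear systems by Chong (2022). Mo and Sinopoli (2009) had observed that an unstable LQG controller exposes replay attacks, and they introduced watermarking for the stable case. Weerakkody et al. (2016) bounded the divergence rate of a replay attack from below by a linear function of the watermark covariance. These two results concern one attack strategy.

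Satchidanandan and Kumar (2017) treat arbitrary attacks. For several classes of plants, they show that an attacker who passes their watermark tests adds zero distortion power. We use their notion of distortion, and Proposition 3(b) is a quantitative form of their argument.

Our notion of stealthiness is that of Bai et al. (2017a). Trade-offs between stealthiness and impact were derived by Bai et al. (2017a,b), Guo et al. (2018) and Fang and Zhu (2020). Those models concern remote estimation, an attacker who knows the control signal, or an injected signal independent of the loop. To our knowledge, the trade-off has not been determined when an unstable controller hides its state from an attacker who reads the sensors.

The interpretation of unstable poles as an information rate in Lemma 2 is classical; see Elia (2004). The all-pass factor in our attack is the extremal function of the Schwarz–Pick lemma.

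### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\|\cdot\|_F$ for the Frobenius norm. A signal without a time argument is stacked over $k=0,\dots,T-1$, unless a transfer function acts on it. We put $N=n_yT$. A scalar added to a matrix stands for that multiple of $I$. Stable means Schur stable, and logarithms are natural.

## 2 Problem formulation

### 2.1 Plant and controller model

The plant and the controller are

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),$$

$$x_c(k+1)=A_cx_c(k)+B_c\tilde y(k)+\nu(k),\qquad u(k)=C_cx_c(k)+D_c\tilde y(k).\tag{1}$$

Here $x(k)\in\mathbb R^{n_x}$, $x_c(k)\in\mathbb R^{n_c}$, and $\tilde y(k)=y(k)+y_a(k)\in\mathbb R^{n_y}$ is the received measurement. The noises $w,v,\nu$ are independent, centred, white and Gaussian, with covariances $\Sigma_w\ge0$, $\Sigma_v>0$ and $\Sigma_\nu\ge0$. The operator generates $\nu$ and knows it. The controller is *noise-free* if $\Sigma_\nu=0$.

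**Assumption 1.** The pair $(C,A)$ is detectable, $(A,\Sigma_w^{1/2})$ has no uncontrollable mode on the unit circle, and

$$A_{cl}=\begin{bmatrix}A+BD_cC&BC_c\\ B_cC&A_c\end{bmatrix}$$

is stable.

The plant then has a steady-state Kalman predictor with error covariance $P$ and gain $L$, where $A-LC$ is stable. We choose output coordinates in which $CPC^\top+\Sigma_v=I$. The operator computes the residual

$$\tilde r(k)=\tilde y(k)-C\hat x(k),\qquad \hat x(k+1)=A\hat x(k)+Bu(k)+L\tilde r(k).$$

In terms of transfer functions, $\tilde r=M_y\tilde y-M_uu$ with

$$M_y(z)=I-C(zI-A+LC)^{-1}L,\qquad M_u(z)=C(zI-A+LC)^{-1}B.$$

**Assumption 2.** There is no attack before $k=0$, and the loop and the predictor are in steady state at that time.

Let $r=M_yy-M_uu$ be the residual that the true measurements would produce. The corresponding prediction error does not depend on $u$. Hence $r$ is the same i.i.d. $\mathcal N(0,I)$ sequence under every attack, and it is independent of $\nu$. Without an attack,

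$$\begin{bmatrix}\hat x(k+1)\\ x_c(k+1)\end{bmatrix}=A_{cl}\begin{bmatrix}\hat x(k)\\ x_c(k)\end{bmatrix}+\begin{bmatrix}L+BD_c\\ B_c\end{bmatrix}r(k)+\begin{bmatrix}0\\ \nu(k)\end{bmatrix},\qquad y(k)=C\hat x(k)+r(k).\tag{2}$$

Let $\zeta$ denote the operator's private data, consisting of $\hat x(0)$, $x_c(0)$ and the sequence $\nu$. By (2), $\zeta$ is independent of $\{r(k)\}_{k\ge0}$.

### 2.2 Attack model and goals

**Assumption 3.** The attacker knows all matrices and noise covariances. The signal $y_a(k)$ is a square-integrable function of $y(0),\dots,y(k)$ and of private randomness $\omega$, which is independent of the noises and initial states.

The attack adds the signal $s=\tilde r-r=M_yy_a$ to the residual. The operator's data $(\zeta,\tilde y)$ are equivalent to $(\zeta,\tilde r)$. Let $\mathrm{KL}_T$ be the Kullback–Leibler divergence of the law of $(\zeta,\tilde r(0),\dots,\tilde r(T-1))$ under attack from its law without attack.

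**Definition 1.** An attack is *$\varepsilon$-stealthy* if $\limsup_T\mathrm{KL}_T/N\le\varepsilon$. Its *distortion* is $\limsup_T\mathbb E|s|^2/N$.

An attacker who knew $r$ could send $\tilde r=-r$, with distortion 4, or independent white noise, with distortion 2. Both attacks would be undetectable.

**Problem 1.** For $\varepsilon>0$, determine the supremum $D(\varepsilon)$ of the distortions of all $\varepsilon$-stealthy attacks.

We will use the Donsker–Varadhan inequality. If $Z$ is an integrable function of the operator's data over the horizon $T$, and $\mathbb E_0$ is the expectation without attack, then

$$\mathbb EZ\le \mathrm{KL}_T+\log\mathbb E_0\exp(Z).\tag{3}$$

## 3 The largest stealthy distortion

We first describe the attacker's information by one triangular contraction $\Phi$. Both the attack and the detector are then built from rational functions of $\Phi$.

### 3.1 What the attacker knows

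Let $y^\circ$ be the output that would have occurred without an attack. Let $\Sigma_e(k)$ be the covariance of $y^\circ(k)$ given $y^\circ(0),\dots,y^\circ(k-1)$. The normalized innovations

$$e(k)=\Sigma_e(k)^{-1/2}\big(y^\circ(k)-\mathbb E[y^\circ(k)\mid y^\circ(0),\dots,y^\circ(k-1)]\big)$$

are i.i.d. $\mathcal N(0,I)$. By stationarity and (2), $\Sigma_e(k)$ decreases to a limit $\Sigma_e\ge I$. We call a sequence *adapted* if its $k$th term is a square-integrable function of $\omega,e(0),\dots,e(k)$.

**Definition 2.** The *confidentiality level* of the loop is $h=\frac1{2n_y}\log\det\Sigma_e$, and we put $a=\exp(-h)\in(0,1]$. The loop is *balanced* if $\Sigma_e=a^{-2}I$.

Every loop with one sensor is balanced.

**Lemma 1.** *The attacker can produce a signal $s$ if and only if $s$ is adapted. Moreover,*

$$e=\Phi r+\xi,\qquad \Phi\Phi^\top+\operatorname{Cov}\xi=I,\tag{4}$$

*where $\xi$ is a linear function of $\zeta$, and $\Phi$ is block lower triangular with diagonal blocks $\Sigma_e(k)^{-1/2}$. The entries of $\Phi$ do not depend on $T$. If the controller is noise-free, then $\mathbb E|\xi|^2\le n_x+n_c$.*

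*Proof.* By linearity, $y-y^\circ$ is a known, strictly causal function of $y_a$. By induction on $k$, the attacker's information at time $k$ is therefore that of $\omega,y^\circ(0),\dots,y^\circ(k)$, or equivalently of $\omega,e(0),\dots,e(k)$. The map from $y_a$ to $s$ is causal and has a causal inverse. This proves the first claim.

By (2), $y^\circ(k)-r(k)$ is a linear function of $\zeta,r(0),\dots,r(k-1)$. This gives the form of $\Phi$. The covariance identity follows because $r$ and $\zeta$ are independent. For a noise-free controller, $\operatorname{Cov}\xi\le I$ has rank at most $n_x+n_c$. ∎

**Lemma 2.** *For a noise-free controller, $h=\frac1{n_y}\sum_i\log\max\{1,|\lambda_i(A_c)|\}$.*

*Proof.* Let $H(z)$ be the stable transfer function from $r$ to $y^\circ$ in (2). The inverse system has the state matrix $\begin{bmatrix}A-LC&BC_c\\0&A_c\end{bmatrix}$, so

$$\det H(z)=\frac{\det(zI-A+LC)\det(zI-A_c)}{\det(zI-A_{cl})}.\tag{5}$$

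By the Kolmogorov–Szegő formula (Wiener and Masani, 1957), $\log\det\Sigma_e$ is the average of $\log|\det H|^2$ over the unit circle. By Jensen's formula, the average of $\log|z-\lambda|$ is $\log\max\{1,|\lambda|\}$. Only the eigenvalues of $A_c$ contribute. ∎

For a noise-free controller, $h=0$ is thus the condition under which Umsonst and Sandberg (2021a) obtain a perfect estimate.

### 3.2 Attack strategy

For $p>1$, $0\le q<1$ and $0<a\le1$, define

$$\kappa(p,q,a)=\tfrac12(p^2+q^2-2pqa-1)-\log(p-qa),$$

$$d(p,q,a)=p^2+q^2-1+\frac{2a(p^2-1)(1-q)}{p-a}.$$

With $a=\exp(-h)$, put

$$U(h,\varepsilon)=\sup\{d(p,q,a):\ p>1,\ 0\le q<1,\ \kappa(p,q,a)\le\varepsilon\}.\tag{6}$$

**Proposition 1.** *Let the controller be noise-free, and let $\bar a_1,\dots,\bar a_{n_y}$ be the eigenvalues of $\Sigma_e^{-1/2}$. For all $p>1$ and $0\le q<1$, there is an attack with*

$$\frac{\mathrm{KL}_T}N\to\frac1{n_y}\sum_j\kappa(p,q,\bar a_j),\qquad \frac{\mathbb E|s|^2}N\to\frac1{n_y}\sum_jd(p,q,\bar a_j).$$

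*Proof.* Define

$$\Theta(\varphi)=\frac{(p-q\varphi)(1-p\varphi)}{p-\varphi}=1+\varphi F(\varphi),\qquad F(\varphi)=-pq-\frac{(p^2-1)(1-q)}{p-\varphi}.$$

Since $\|\Phi\|\le1<p$, the matrix $F(\Phi)$ is block lower triangular and bounded uniformly in $T$. The attacker draws an independent copy $\xi'$ of $\xi$ and uses the adapted signal

$$s=F(\Phi)e+\sqrt{p^2-1}\,(p-q\Phi)(p-\Phi)^{-1}\xi'.$$

By (4), the operator receives

$$\tilde r=(p-q\Phi)\eta+F(\Phi)\xi,\qquad \eta=(p-\Phi)^{-1}\big[(1-p\Phi)r+\sqrt{p^2-1}\,\xi'\big].\tag{7}$$

The vector $\eta$ is independent of $\zeta$. It is standard Gaussian because

$$(p-\Phi)(p-\Phi)^\top-(1-p\Phi)(1-p\Phi)^\top=(p^2-1)(I-\Phi\Phi^\top).\tag{8}$$

Let $a_1,\dots,a_N\in(0,1]$ be the eigenvalues of $\Phi$, which are those of its diagonal blocks. Lemma 1 gives $\mathbb E|F(\Phi)\xi|^2=O(1)$ and $\operatorname{tr}\Phi\Phi^\top=N-O(1)$. Therefore

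$$\mathbb E|\tilde r|^2=\sum_i(p^2+q^2-2pqa_i)+O(1).$$

Given $\zeta$, the vector $\tilde r$ is Gaussian with covariance $(p-q\Phi)(p-q\Phi)^\top$. Hence

$$\mathrm{KL}_T=\tfrac12(\mathbb E|\tilde r|^2-N)-\log\det(p-q\Phi)=\sum_i\kappa(p,q,a_i)+O(1).\tag{9}$$

Further, $\mathbb E\tilde r^\top r=\operatorname{tr}\Theta(\Phi)=\sum_i\Theta(a_i)$, so

$$\mathbb E|s|^2=\mathbb E|\tilde r|^2+N-2\sum_i\Theta(a_i)=\sum_id(p,q,a_i)+O(1).$$

Divide by $N$ and use $\Sigma_e(k)\to\Sigma_e$. ∎

The next lemma selects the parameters. From now on, $\gamma=(1-q)(p^2-q)$.

**Lemma 3.**

*(a) For $0<a\le1$ and $\varepsilon>0$, there is a pair $(p,q)$ with $0<q<1$, $p-q>1$, $\gamma>1$, $\kappa(p,q,a)=\varepsilon$ and*

$$q(p-a)^2=(\gamma-1)\,a\,(p-qa).\tag{10}$$

*It can be chosen as a limit of pairs with $\kappa<\varepsilon$. We call such a pair critical.*

*(b) Fix $(p,q)$ with $p-q\ge1$, and let $a=\exp(-h)$. As functions of $h\ge0$, $d$ is decreasing and strictly convex, and $\kappa$ is nondecreasing and concave.*

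*Proof.* (a) Fix $p>1$. As $q$ increases from 0 to 1, $\gamma$ decreases from $p^2$ to 0. Let $q_1$ be the point where $\gamma=1$. On $[0,q_1]$, the left side of (10) increases strictly from zero, and the right side decreases strictly to zero. So (10) has a unique root $q(p)\in(0,q_1)$, which is continuous in $p$.

The identity $(p-q)^2=\gamma+q(p-1)^2$ gives $p-q(p)>1$. It follows that $\kappa(p,q(p),a)$ tends to zero as $p\to1$. It tends to infinity as $p\to\infty$. Take the smallest $p$ at which it equals $\varepsilon$.

(b) The claim for $d$ follows from $a/(p-a)=\sum_{j\ge1}p^{-j}\exp(-jh)$. For $\kappa$, use $p-qa\ge1$ in

$$\frac{\partial\kappa}{\partial h}=qa\Big(p-\frac1{p-qa}\Big),\qquad \frac{\partial^2\kappa}{\partial h^2}=-pqa\Big(1-\frac1{(p-qa)^2}\Big).\qquad∎$$

### 3.3 A matching detector

In this subsection the loop is balanced, and the controller may be noisy. Let $(p,q)$ be critical for $(a,\varepsilon)$, and put $t=1/p$. The operator knows $\xi$ and can compute

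$$\hat\eta=(p-q\Phi)^{-1}(\tilde r+qt\,\xi),\qquad \Lambda_T=\tfrac12\big(|\tilde r|^2-|\hat\eta|^2\big)-\log\det(p-q\Phi).$$

Consider the law under which $\hat\eta$ is standard Gaussian and independent of $\zeta$. Its density with respect to the attack-free law is $\exp(\Lambda_T)$. Hence

$$\mathbb E_0\exp(\Lambda_T)=1.\tag{11}$$

We call a term *negligible for $f$* if it is $o(N+|f|^2)$ almost surely and its expectation is $o(N+\mathbb E|f|^2)$.

**Lemma 4.** *In a balanced loop, if $f$ is adapted, then $(\Phi f)^\top e-af^\top e$ and $f^\top r-af^\top e$ are negligible for $f$.*

*Proof.* Let $\Phi_0$ be the block diagonal part of $\Phi$. The $k$th block of $(\Phi-\Phi_0)f$ is known at time $k-1$. Thus $((\Phi-\Phi_0)f)^\top e$ is a martingale in $T$ with mean zero and predictable quadratic variation at most $4|f|^2$. By the strong law for square-integrable martingales, it is $o(N+|f|^2)$ almost surely.

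Next, $\Sigma_e(k)^{-1/2}\to aI$ gives $|(\Phi_0-a)e|^2=o(N)$, both almost surely and in mean. By the Cauchy–Schwarz inequality, $f^\top(\Phi_0-a)e$ is negligible. This proves the first claim.

By (4), the vector $r-\Phi^\top e$ is independent of $(e,\omega)$ and has covariance $I-\Phi^\top\Phi\le I$. Given $(e,\omega)$, the difference $f^\top r-(\Phi f)^\top e$ is therefore centred Gaussian with variance at most $|f|^2$. It has mean zero, and by the Borel–Cantelli lemma it is $O(|f|\sqrt{\log T})$ almost surely. This proves the second claim. ∎

**Proposition 2.** *In a balanced loop, every attack satisfies*

$$|s|^2\le N\,d(p,q,a)+\frac{2\gamma}{\gamma-1}(\Lambda_T-\varepsilon N)+R_T,\tag{12}$$

*where $R_T$ is negligible for $s$.*

*Proof.* Put $g=\hat\eta-tr$. By (4),

$$s=(p-q\Phi)g-qt\,e.$$

So $g$ is adapted, and $|g|\le|s|+|e|$ because $p-q>1$. Write $\simeq$ and $\lesssim$ for relations that hold up to terms negligible for $s$. Let $\alpha=g^\top e$. Lemma 4 and $|e|^2\simeq|r|^2\simeq N$ give

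$$g^\top r\simeq a\alpha,\qquad s^\top r\simeq a(p-qa)\alpha-aqtN,$$

$$|s|^2\simeq|(p-q\Phi)g|^2-2qt(p-qa)\alpha+q^2t^2N.$$

Expanding the squares verifies the identity

$$|(p-q\Phi)g|^2-\gamma|g|^2=q|(p-\Phi)g|^2+q(1-q)\big(|g|^2-|\Phi g|^2\big).$$

Its last term is nonnegative because $\|\Phi\|\le1$. From $|(p-\Phi)g+(p-t)e|^2\ge0$ and Lemma 4, we also get

$$-|(p-\Phi)g|^2\lesssim2(p-t)(p-a)\alpha+(p-t)^2N.$$

Now consider

$$\begin{aligned}J&=(\gamma-1)|s|^2-\gamma\big(|\tilde r|^2-|\hat\eta|^2\big)\\&=-|s|^2+\gamma|g|^2-2\gamma s^\top r+2\gamma t\,g^\top r-\gamma(1-t^2)|r|^2.\end{aligned}$$

The relations above yield $J\lesssim2c_1\alpha+c_0N$. Using $pt=1$ and the definition of $\gamma$, the coefficients are

$$\begin{aligned}c_1&=q(p-t)(p-a)+qt(p-qa)-\gamma a(p-qa)+\gamma ta\\&=q(p-a)^2-(\gamma-1)a(p-qa),\\[2pt] c_0&=q(p-t)^2-q^2t^2+2\gamma aqt-\gamma(1-t^2)\\&=1-p^2-q^2+2q(p^2-1)+2\gamma aqt.\end{aligned}$$

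Equation (10) says that $c_1=0$. Since $p-qa=q(p-a)+p(1-q)$, it can also be written as

$$\frac{(\gamma-1)(1-q)a}{p-a}=q(1-\gamma at).$$

Substituting this into the definition of $d$ gives

$$c_0=(\gamma-1)\,d(p,q,a)-\gamma(p^2+q^2-2pqa-1).$$

Finally, $|\tilde r|^2-|\hat\eta|^2\simeq2\Lambda_T+2N\log(p-qa)$. The inequality $J\lesssim c_0N$ therefore reads

$$(\gamma-1)|s|^2\lesssim(\gamma-1)N\,d(p,q,a)+2\gamma\big(\Lambda_T-N\kappa(p,q,a)\big).$$

Since $\gamma>1$ and $\kappa(p,q,a)=\varepsilon$, this is (12). ∎

### 3.4 The exact trade-off

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\varepsilon>0$. The supremum in (6) is attained at a critical pair, and the following statements hold.*

*(a) If the controller is noise-free, then*

$$D(\varepsilon)\ge U(h,\varepsilon),\qquad h=\frac1{n_y}\sum_i\log\max\{1,|\lambda_i(A_c)|\}.$$

*Equality holds if and only if the loop is balanced. In particular, it holds whenever $n_y=1$.*

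*(b) If the loop is balanced with confidentiality level $h$, then $D(\varepsilon)\le U(h,\varepsilon)$, with or without controller noise.*

*Proof.* Let $d^*$ be the value of $d$ at a critical pair. In a balanced loop, (3) and (11) give $\mathbb E\Lambda_T\le\mathrm{KL}_T$. Taking expectations in (12) then shows that $D(\varepsilon)\le d^*$.

For every $h\ge0$ there is a noise-free single-sensor loop with this level; Section 5 gives one. In that loop, Proposition 1 turns each feasible pair in (6) into an $\varepsilon$-stealthy attack whose distortion is the value of $d$ at that pair. This value is thus at most $d^*$. Hence $U(h,\varepsilon)=d^*$, which proves the first claim and (b).

For (a), apply Proposition 1 with the critical pair. The numbers $-\log\bar a_j$ have mean $h$. By Lemma 3(b) and Jensen's inequality, the attack is $\varepsilon$-stealthy and has distortion at least $d^*$. Its distortion is strictly larger unless all $\bar a_j$ coincide, that is, unless the loop is balanced. In that case, (b) gives equality. Lemma 2 gives the formula for $h$. ∎

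Among balanced loops with the same confidentiality level, all noise-free controllers therefore give the same protection, and no noisy controller gives less.

The next result expresses the trade-off in terms of alarms and sample paths.

**Theorem 2.** *Let Assumptions 1–3 hold, and let the loop be balanced. Consider the detector that raises an alarm at time $T$ when $\Lambda_T>\varepsilon N$.*

*(a) Its false alarm probability at time $T$ is at most $\exp(-\varepsilon N)$.*

*(b) For every attack, almost surely, $|s|^2/N\le U(h,\varepsilon)+o(1)$ along the times without an alarm.*

*(c) Suppose that the controller is noise-free and $\delta<U(h,\varepsilon)$. Then there is an attack for which $|s|^2/N$ converges in probability to a number above $\delta$, and for which every detector satisfying the bound in (a) has an alarm probability at time $T$ that tends to zero.*

*Proof.* Part (a) follows from (11) and Markov's inequality. Part (b) follows from (12).

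For (c), Lemma 3(a) gives a pair with $\kappa<\varepsilon$ and $d>\delta$. Use the attack of Proposition 1. Its log-likelihood ratio is $\ell=\frac12(|\tilde r|^2-|\eta|^2)-\log\det(p-q\Phi)$, with $\eta$ from (7). The Gaussian vectors $\tilde r,\eta,s$ have uniformly bounded covariance matrices, so $\ell$ and $|s|^2$ have variance $O(N)$. Hence $\ell/N\to\kappa$ and $|s|^2/N\to d$ in probability. For $\kappa<\varepsilon'<\varepsilon$, a change of measure gives

$$\Pr(\text{alarm at }T)\le\Pr(\ell>\varepsilon'N)+\exp\big((\varepsilon'-\varepsilon)N\big)\to0.\qquad∎$$

### 3.5 Weakly unstable controllers

For $h=0$, we have $d=(1+p-q)^2$, and $\kappa$ depends only on $p-q$. Hence $U(0,\varepsilon)>4$, in agreement with the sign-flip attack. For $h>0$, the inequality $\log x\le x-1$ gives

$$2\kappa(p,q,a)\ge(p-qa-1)^2+q^2(1-a^2).\tag{13}$$

It follows that $U(h,\varepsilon)\to0$ as $\varepsilon\to0$. The transition between these two regimes occurs when $\varepsilon$ is of order $h^3$.

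**Corollary 1.** *For every $c>0$,*

$$\lim_{h\to0}U(h,c^2h^3)=\frac{4c}{1+c}.$$

*Proof.* If $p=1+q$, then $\kappa$ vanishes at $h=0$ and has slope $q^2$ there. By concavity,

$$\kappa(1+q,q,a)\le q^2\log(1/a).\tag{14}$$

So $(p,q)=(1+ch,ch)$ is feasible for small $h$, and its value of $d$ tends to $4c/(1+c)$.

Conversely, by (13), every feasible pair has $q\le ch(1+o(1))$ and $p-1\le ch(1+o(1))$, uniformly over such pairs. Hence

$$d\le o(1)+\frac{2(p+1)(p-1)}{(p-1)+(1-a)}\le\frac{4c}{1+c}+o(1).\qquad∎$$

**Remark 1.** The exponent three has a simple informal explanation. With one sensor, $\Phi$ acts in steady state as an all-pass filter whose zeros are the unstable controller poles. It is close to 1 outside a frequency band of width of order $h$. The attacker flips the residual outside this band and uses the band to keep the controller stabilized. This changes the residual spectrum in the band by order $h$, and the divergence is quadratic in that change.

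The attacker can use the same band while pursuing other goals. An *ideal attack* is a white sequence $r^\star=\Gamma r+\omega_0$ with unit covariance, where $\Gamma$ is a causal linear map and $\omega_0$ is centred Gaussian noise generated by the attacker. It would be undetectable, but in general it requires knowledge of $r$. The sign flip is $\Gamma=-I$, and the attack that cuts the loop is $\Gamma=0$.

**Theorem 3.** *Let Assumptions 1–3 hold, and let the controller be noise-free. For every ideal attack $r^\star$ and every $b\in(0,1]$, there is a $b^2h$-stealthy attack with*

$$\limsup_T\mathbb E|\tilde r-r^\star|^2/N\le40h/b.$$

*In particular, if $0<h\le\delta/40$, a mean-square error of at most $\delta$ is attained at the level $\varepsilon=1600h^3/\delta^2$.*

*Proof.* Put $p_1=1+b$, $S=(p_1-\Phi)^{-1}(1-p_1\Phi)$, $V=(I+S)/2$ and $W=I-V$. With independent standard white noise $\omega_1$, define

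$$\eta_1=Vr+W\omega_1,\qquad \eta_2=\Gamma\Phi(Wr+V\omega_1)+\omega_0,\qquad \eta_0=V\eta_1+W\eta_2.$$

Call a centred Gaussian vector *almost white* if its covariance is $I-E$ with $E\ge0$ and $\operatorname{tr}E=O(1)$. This property is preserved by any contraction $Z$ with $\operatorname{tr}(I-ZZ^\top)=O(1)$. By Lemma 1 and (8), both $\Phi$ and $S$ are such contractions. So is $\begin{bmatrix}V&W\\W&V\end{bmatrix}$, which is orthogonally similar to $\operatorname{diag}(I,S)$. Multiplying one block by $\Gamma$ and adding $\omega_0$ also preserves the property, because $\Gamma\Gamma^\top+\operatorname{Cov}\omega_0=I$.

Hence $(\eta_1,\eta_2)$ and $\eta_0$ are almost white. Let $\omega_2$ be an independent centred Gaussian sequence with covariance $I-\operatorname{Cov}\eta_0$. These covariances are consistent in $T$ by causality. Then $\eta=\eta_0+\omega_2$ is standard Gaussian and independent of $\zeta$.

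We can write $\eta=(V^2+W\Gamma W\Phi)r+\omega_3$, where $\omega_3$ depends only on the attacker's noises. As a function of $\Phi$, the matrix $V$ is given by

$$V(\varphi)=\frac{(p_1+1)(1-\varphi)}{2(p_1-\varphi)}.$$

Let $p=V(0)^{-2}=4p_1^2/(p_1+1)^2$ and $q=p-1$. Then $0<q<b$. Since $pV(0)^2=1$,

$$(p-q\Phi)(V^2+W\Gamma W\Phi)=I+F_1\Phi$$

for a causal matrix $F_1$ that is bounded uniformly in $T$. The adapted signal $s=F_1e+(p-q\Phi)\omega_3$ gives $\tilde r=(p-q\Phi)\eta+F_1\xi$. Thus (9) holds, and by (14) the attack is $b^2h$-stealthy.

The error is

$$\tilde r-r^\star=q(I-\Phi)\eta-\Gamma(I-\Phi)r+V(\eta_1-\eta_2)+\Gamma\Phi V(\omega_1-r)+\omega_2+F_1\xi.$$

The last two terms have bounded mean square. The vectors $\eta_1-\eta_2$ and $\omega_1-r$ have covariance at most $2I$. Since $\Phi$ and $S$ are contractions and $\sum_i(1-a_i)\le hN+o(N)$,

$$\|I-\Phi\|_F^2\le2\operatorname{tr}(I-\Phi)\le2hN+o(N),\qquad \|V\|_F^2\le\operatorname{tr}V\le\frac{3h}{2b}N+o(N).$$

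The triangle inequality now bounds the limit superior in the theorem by $\big(2\sqrt{2h}+2\sqrt{3h/b}\big)^2\le40h/b$. ∎

## 4 Defence mechanisms

We now compare what the two defences cost and examine the design of unstable controllers. All controllers in this section are of the form (1) and satisfy Assumption 1.

### 4.1 Noise injection compared with instability

Let $K_0(z)$ be a stable noise-free controller that the operator would use if security were of no concern. For any other controller, let

$$\Delta=\mathbb E|u(k)-(K_0y)(k)|^2$$

be the steady-state power by which it departs from this control law when there is no attack.

**Proposition 3.** *Fix $\delta\in(0,4)$. There are constants $C_1,C_2>0$, depending on $\delta$ and on the plant with its noise covariances, such that the following holds for all sufficiently small $\varepsilon$.*

*(a) Every noise-free controller with $D(\varepsilon)\le\delta$ has $\Delta\ge C_1\varepsilon^{1/3}$.*

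*(b) If $M_u$ has full row rank on the unit circle, some controller with injected noise has $D(\varepsilon)\le\delta$ and $\Delta\le C_2\varepsilon$.*

*Proof.* (a) Choose $c$ with $4c/(1+c)>\delta$. By Corollary 1, there is $h_0>0$ such that $U(h,c^2h^3)>\delta$ for $0<h\le h_0$. Also, $U(0,\varepsilon)>\delta$. By Theorem 1, $D(\varepsilon)\le\delta$ therefore forces $h\ge\min\{h_0,(\varepsilon/c^2)^{1/3}\}$.

Without an attack,

$$(M_y-M_uK_0)y=r+M_u(u-K_0y).$$

The left side is the error of a stable, strictly causal predictor of $y$. At any given time, the two terms on the right are independent. Hence

$$2n_yh\le\operatorname{tr}(\Sigma_e-I)\le\|M_u\|_\infty^2\Delta,$$

which proves (a).

(b) The right inverse $M_u^*(M_uM_u^*)^{-1}$ is rational and has no poles on the unit circle. Multiply it by a stable scalar all-pass function $\beta$ so that the product $R$ is stable and strictly proper. Use the controller $u=K_0\tilde y+\sigma R\nu_0$, where $\nu_0$ is standard white noise. Then $\Delta=\sigma^2\|R\|_2^2$. The signal $\psi=M_uR\nu_0=\beta\nu_0$ is standard white noise known to the operator, and

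$$(M_y-M_uK_0)y^\circ=r+\sigma\psi.$$

The filter on the left is stable and equals $I$ at infinity. Its inverse is the stable function $H$ of the loop with $K_0$. Thus $\Sigma_e=(1+\sigma^2)I$, and $y^\circ$ is a function of $r+\sigma\psi$.

It follows that $\sigma r-\psi$ is independent of $s$. Therefore

$$\mathbb E|s|^2=\mathbb E\big[|\tilde r|^2-N-(2/\sigma)\tilde r^\top\psi\big].$$

Apply (3) to $\theta>0$ times the expression in brackets, and evaluate the Gaussian integral. Every attack with distortion at least $\delta$ then satisfies

$$\limsup_T\frac{\mathrm{KL}_T}N\ge\theta(1+\delta)+\frac12\log\Big(1-2\theta-\frac{4\theta^2}{\sigma^2}\Big),\tag{15}$$

provided that the argument of the logarithm is positive. For $\theta=\sigma^2\delta/4$, the right side is $\sigma^2\delta^2/8+O(\sigma^4)$. With $\sigma^2=16\varepsilon/\delta^2$, it exceeds $\varepsilon$ when $\varepsilon$ is small. ∎

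The noisy loop in this proof is balanced, with $h=\frac12\log(1+\sigma^2)$. For small $h$, a distortion $\delta\in(0,4)$ requires a divergence rate of at least $(1+o(1))\,h\delta^2/4$ in that loop. In a noise-free loop with the same $\Sigma_e$, Theorem 1 and Corollary 1 show that the required rate is

$$(1+o(1))\,\frac{\delta^2}{(4-\delta)^2}\,h^3.$$

### 4.2 Designed and unavoidable instability

Let $G(z)=C(zI-A)^{-1}B$. We order the real points with $|z|\ge1$ along the arc from $1$ through $\infty$ to $-1$. We use the parity interlacing theorem of Youla et al. (1974). It states that a stabilizable and detectable plant is *strongly stabilizable*, that is, stabilized by some stable controller, if and only if an even number of its poles, counted with multiplicity, lies between any two points of this arc at which $G=0$.

We first show that the limit in Theorem 1(a) can be attained with several sensors.

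**Proposition 4.** *Suppose that the plant is strongly stabilizable and that $G$ has full row normal rank. For all $h>0$ and $\varepsilon>0$, the minimum of $D(\varepsilon)$ over the noise-free controllers with level $h$ is $U(h,\varepsilon)$.*

*Proof.* By Theorem 1, it suffices to construct a balanced noise-free loop with level $h$. Choose a nonreal $\lambda$ with $|\lambda|^2=\exp(h)$ that is not an eigenvalue of $A$ and at which $G$ has full row rank. Let $\beta(z)=(1-\lambda/z)(1-\bar\lambda/z)$, and append the filter $1/\beta$ to each output.

The cascade is stabilizable and detectable, and it has the same poles and zeros on the arc as $G$. Hence some stable controller $K_1$ stabilizes it. For the controller $K_1/\beta$, the function

$$\beta H^{-1}=\beta M_y-M_uK_1$$

is stable and equals $I$ at infinity. By (5), its determinant has no zeros in $|z|\ge1$. Thus $H/\beta$ is stable and has a stable inverse.

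Reflecting the zeros of $\beta$ into the unit disc divides $|\beta|$ on the unit circle by $|\lambda|^2$. So the spectrum of $y^\circ$ has a minimum-phase factor that equals $|\lambda|^2I$ at infinity. Hence $\Sigma_e=\exp(2h)I$. ∎

Umsonst and Sandberg (2021a) noted that plants that are not strongly stabilizable have an inherent protection. We can now compute it.

Let $G\ne0$ be scalar. Call an interval between consecutive zeros of $G$ on the arc *odd* if it contains an odd number of poles. For each odd interval, take the logarithm of the smaller modulus of its two endpoints. Let $h_*$ be the sum of these logarithms.

**Proposition 5.** *For a single-input single-output plant with $G\ne0$, the supremum of $D(\varepsilon)$ over all stabilizing noise-free controllers is $U(h_*,\varepsilon)$.*

*Proof.* Write a stabilizing controller as $K_1/\beta$, where $K_1$ is stable and $\beta=\prod_i(1-\lambda_i/z)$ collects its poles in $|z|\ge1$. Then $G/\beta$ is strongly stabilizable, so every odd interval contains some $\lambda_i$. Since $\infty$ is a zero of $G$, each interval lies on one half-axis. Hence $h\ge h_*$. Applying Lemma 3(b) to a critical pair shows that $U$ is nonincreasing in $h$. Thus $D(\varepsilon)=U(h,\varepsilon)\le U(h_*,\varepsilon)$.

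Conversely, place one $\lambda_i$ in each odd interval, close to its endpoint of smaller modulus. Then $G/\beta$ is strongly stabilizable, which gives controllers with $h$ arbitrarily close to $h_*$. By Lemma 3(a), $U(h_*,\varepsilon)$ is approached by pairs with $\kappa<\varepsilon$. Each such pair remains feasible for $h$ near $h_*$, and $d$ is continuous in $h$. ∎

## 5 Numerical example

Let $A=0$, $B=C=1$ and $\Sigma_w+\Sigma_v=1$, so that $y(k)=u(k-1)+r(k)$. The zero controller gives $h=0$. For $h>0$, put $m=1/a=\exp(h)$ and consider two controllers.

The first is the noise-free controller

$$u(k)=m\,u(k-1)-(m-a)\,\tilde y(k).$$

It has the single pole $m$, and the eigenvalues of $A_{cl}$ are $0$ and $a$. Here $H(z)=(z-m)/(z-a)$, which has modulus $m$ on the unit circle. The second controller applies private white noise of variance $\sigma^2=m^2-1$, as in Proposition 3(b) with $K_0=0$.

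In both loops, the control signal has variance $m^2-1$ and the output is white with variance $m^2$. An eavesdropper cannot tell them apart, and its best estimate of the current control signal is zero in both.

Take $m=1.05$. The following values are computed from the formulas above. For the first controller, $p=1.05$ in (10) gives $q\approx0.04969$, $\kappa\approx1.22\cdot10^{-4}$ and $d\approx2.006$. For the second, we use (15) with $\theta=0.04$.

| Defence | Control power | $\Sigma_e$ | Divergence rate needed for distortion 2.006 |
|---|---|---|---|
| Unstable controller | 0.1025 | 1.1025 | about $1.22\cdot10^{-4}$ |
| Injected noise | 0.1025 | 1.1025 | at least $4.3\cdot10^{-2}$ |

The two loops have the same control power, output variance and confidentiality level. Their divergence rates differ by a factor of more than 350.

## 6 Conclusion and future work

For linear Gaussian loops with one sensor and a noise-free linear controller, we determined the exact trade-off between stealthiness and residual distortion over all causal sensor attacks. It depends only on the product of the moduli of the controller's unstable poles. With several sensors, the same curve is a fundamental limit for noise-free controllers, attained exactly by balanced loops. Weak instability protects only to third order, whereas suitably shaped noise protects to first order. The size of the attacker's estimation error therefore does not by itself measure the security of a loop.

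Three questions remain open here. For unbalanced noise-free loops we proved a strict lower bound on $D(\varepsilon)$, but we did not find its value. Our upper bounds concern the residual, and for an unstable plant they do not bound the plant state, so other impact measures need a separate analysis. Finally, it would be useful to find the mixture of noise and instability that minimizes $D(\varepsilon)$ at a given control cost.
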